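# How many training points does it take to violate Mercer's condition? Sharp thresholds for B-spline kernels of even order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The B-spline $B_q$ of even order $q$ is not an admissible support vector kernel, although it approaches a Gaussian as $q\to\infty$. We determine how many training points are needed to see this. In every dimension, the smallest set with an indefinite Gram matrix has $\tau q+O(\log q)$ points, where $\tau\approx0.3848$ solves an explicit equation. On the line, all sets of diameter $o(q)$ have the same threshold $\tau q$. For independent samples in $\mathbb R^n$ the threshold is again sharp and lies at $(\tau q)^n/n!$. The main tool is a finite-sample version of Bochner's criterion, valid for every kernel whose spectrum has a log-concave main lobe.

*Keywords:* Support vector machines; Mercer's condition; B-splines; Exponential sums; Orthogonal polynomials; Random interpolation

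**Nomenclature**

$q$, $m=q+1$ = even order of the spline, number of convolution factors
$\ell$, $n$ = number of points, dimension
$S(t)=\sin(\pi t)/(\pi t)$
$\Pi_N$, $d_N$ = real polynomials on $\mathbb R^n$ of degree at most $N$, dimension of this space
$|\cdot|_1$ = sum of the moduli of the entries of a vector, or of the coefficients of a polynomial
$C$ = constants independent of $q$, varying from line to line

## 1. Introduction

Vapnik et al. (1997) proposed products of B-splines as support vector (SV) kernels. Smola et al. (1998, Example 3) explained why only odd orders are admissible: for even $q$ the spectrum changes sign, so there is no regularization operator, even though both parities tend to the Gaussian. An SV machine, however, meets its kernel only through a finite Gram matrix. We therefore ask how large a training set must be before this matrix can have a negative eigenvalue, and how large before it typically has one.

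We have found no earlier treatment of either question. Finite determinants have been used to refute positive definiteness (Giraud and Peschanski, 2014), and a threshold in the matrix size is known for fractional Hadamard powers (FitzGerald and Horn, 1977). When a fixed set of points is shrunk to a cluster, its Gram matrix is governed by polynomials (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021). This flat limit supplies candidate counterexamples, but it does not exclude better ones.

Excluding them is an extrapolation problem for sums of $\ell$ exponentials with arbitrary real frequencies. The inequalities of Turán (1984) and Nazarov (1994), and the finite-interval bound of Zhang (2026), lose a factor exponential in $\ell$ at a fixed distance from the interval. Such a loss changes the leading constant of the threshold. Erdélyi et al. (2020) study Gaussian and Laplace weights, and Zhang shows that polynomials are exactly extremal for the one-sided exponential weight. We prove that for every log-concave weight on an interval they are extremal up to a polynomial factor.

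Section 2 fixes the setting and Section 3 proves this comparison. Section 4 contains the main result, the worst-case threshold. Sections 5 and 6 treat arbitrary sets on the line and random sets in $\mathbb R^n$, and Section 7 discusses the scope of the results. Appendix A evaluates $\tau$, and Appendix B proves an estimate for interpolation at random points.

## 2. B-spline kernels and their Gram matrices

Let $q\ge2$ be even, let $B_q$ be the $m$-fold convolution of $1_{[-1/2,1/2]}$, and put $k(\mathbf x,\mathbf y)=\prod_{r=1}^nB_q(x_r-y_r)$. The Fourier transform of $B_q$ is $S^m$. For distinct points $\mathbf x_1,\dots,\mathbf x_\ell$ with Gram matrix $K$, and for $c\in\mathbb C^\ell$, we thus have

$$c^*Kc=Q(p):=\int_{\mathbb R^n}|p(\mathbf t)|^2\prod_rS(t_r)^m\,d\mathbf t,\qquad p(\mathbf t)=\sum_jc_je^{2\pi i\langle\mathbf x_j\cdot\mathbf t\rangle}.\tag{1}$$

We write $\|p\|^2$ for the same integral with $|S|$ in place of $S$. Then

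$$|Q(p)-Q(T)|\le\|p-T\|\,(2\|T\|+\|p-T\|).\tag{2}$$

**Definition 1 (Mercer number).** *$L_n(q)$ is the least $\ell$ for which some $\ell$ points in $\mathbb R^n$ give a matrix $K$ with a negative eigenvalue.*

**Example 2 (quadratic splines).** We have $B_2(x)=\frac34-x^2$ for $|x|\le\frac12$. The points $-\frac14,0,\frac14$ and $c=(6,-11,6)$ give $c^*Kc=-\frac34$. Since $|B_2|\le B_2(0)$, two points do not suffice, so $L_1(2)=3$.

The dimension plays no role in Definition 1. Indeed, $K$ is a principal submatrix of the Kronecker product of $n$ one-dimensional Gram matrices, each on at most $\ell$ distinct points. Conversely, a one-dimensional example can be placed on an axis. Hence $L_n=L_1$, and we take $n=1$ until Section 6.

A polynomial $T$ of degree $N\le m/2-1$ is a limit of sums of $N+1$ exponentials, since by dominated convergence

$$\Big\|T\Big(\frac{e^{2\pi i\varepsilon t}-1}{2\pi i\varepsilon}\Big)-T(t)\Big\|\to0\qquad(\varepsilon\to0).\tag{3}$$

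Finally, $p$ vanishes to order $\nu$ at the origin exactly when $\sum_jc_jf(\mathbf x_j)=0$ for all polynomials $f$ of degree below $\nu$. These are the constraints of conditional positive definiteness, and $\nu=1$ gives the equality constraint of the SV dual. We say that $K$ *fails at order $\nu$* if $c^*Kc<0$ for such a $c$. Taking real or imaginary parts, we may then choose $c$ real.

## 3. Exponential sums and log-concave weights

Let $\rho$ be a positive log-concave probability density on $(-1,1)$, with $H=\sup\rho$. Let $P_N$ be its orthonormal polynomial of degree $N$ with positive leading coefficient. For $|t|>1$ put

$$W_N(t)=360\,N\,t^2\Big(H+\frac N{|t|-1}\Big)^3P_N(t)^2.$$

**Proposition 3 (comparison with polynomials).** *Every sum $p(t)=\sum_{j=1}^\ell c_je^{i\lambda_jt}$ with real $\lambda_j$ satisfies*

$$\int_{|t|>1}\frac{|p(t)|^2}{W_{\ell+1}(t)}\,dt\le\int_{-1}^1|p(t)|^2\rho(t)\,dt.\tag{4}$$

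The proof uses the weighted $\bar\partial$ identity behind the estimates of Hörmander (1965). Weights with logarithmic poles are a familiar device in interpolation (Berndtsson and Ortega Cerdà, 1995). Here we build a weight for coinciding frequencies that is smallest on the real axis, so that averaging its vertical translates loses nothing.

**Proof.** Put $N=\ell+1$, $z=y+i\xi$ and $\bar\partial=\frac12(\partial_y+i\partial_\xi)$.

*Step 1: tilted densities.* Define

$$e^{2h(y)}=\int_{-1}^1e^{2yt}\rho(t)\,dt,\qquad\rho_y(t)=e^{2yt-2h(y)}\rho(t).$$

Then $h(0)=0$, $|h'|\le1$, and $h''$ is twice the variance of $\rho_y$. The function $g=(\log\rho)'$ is nonincreasing, and unimodality gives

$$\sup\rho_y=\rho_y(-1+)+\int(g+2y)_+\,\rho_y.$$

For $y\ge0$ we have $\rho_y(-1+)\le\rho(-1+)$, and Chebyshev's integral inequality gives $\int g_+\rho_y\le\int g_+\rho$. Hence $\sup\rho_y\le H+2|y|$, and the same holds for $y<0$ by reflection. A density bounded by $b$ has variance at least $1/(12b^2)$, so

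$$h''(y)\ge\tfrac16(H+2|y|)^{-2}.\tag{5}$$

For $|t|<1$ let $J(t)=\int_{\mathbb R}\rho_y(t)\,dy$. This is finite because the integrand decays exponentially. For some $y_0$ the point $t$ is a mode of $\rho_{y_0}$, so that $\rho_{y_0}(t)\ge\frac12$. Since $|\partial_y\log\rho_y|\le4$, it follows that $J\ge\frac14$. Set

$$\Theta(t,y)=\frac1{J(t)}\int_y^\infty\rho_u(t)\,du\qquad(|t|<1),$$

with $\Theta=1$ for $t\ge1$ and $\Theta=0$ for $t\le-1$. Convexity gives $h(y+u)\ge h(y)+h(u)$ when $yu\ge0$. Therefore, for $|t|<1$,

$$\Theta\le e^{2yt-2h(y)}\quad(y\ge0),\qquad1-\Theta\le e^{2yt-2h(y)}\quad(y\le0).\tag{6}$$

*Step 2: a subharmonic weight.* The entire function $F(z)=\int e^{zt}P_N(t)\rho(t)\,dt$ is real on the real axis and vanishes to order $N$ at $0$. By the Cauchy–Schwarz inequality, $|F(z)|\le e^{h(y)}$. Define

$$\Phi(y+i\xi)=\max_{|\xi'|\le|\xi|}\log|F(y+i\xi')|.$$

We claim that $\Phi$ is subharmonic. It is upper semicontinuous and even in $\xi$. At a point $z_0$ with $\xi_0\ge0$, choose a maximizer $\xi_1\in[0,\xi_0]$. Near $z_0$ we have $\Phi(z)\ge\log|F(z-i(\xi_0-\xi_1))|$, with equality at $z_0$. This gives the local sub-mean inequality.

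The function $\Phi(z)-N\log|z|$ is bounded above near $0$, so it too extends to a subharmonic function on $\mathbb C$. Put

$$\phi(z)=\frac1N\Big(h(y)+\sum_{j=1}^\ell\Phi(z-i\lambda_j)\Big),\qquad\Lambda(z)=\prod_{j=1}^\ell(z-i\lambda_j).$$

Then $\psi_0=\phi-h/N-\log|\Lambda|$ is subharmonic. Moreover, whatever the frequencies are,

$$\log|F(y)|\le\phi(z)\le h(y).\tag{7}$$

*Step 3: a $\bar\partial$ estimate.* Let

$$f(z)=\int_{-1}^1p(t)\Theta(t,y)e^{-zt}\,dt+\sum_jc_j\frac{e^{i\lambda_j-z}}{z-i\lambda_j}.$$

The product $f\Lambda$ is of class $C^1$ on $\mathbb C$. We have $f=\int_{\mathbb R}p\,\Theta\,e^{-zt}dt$ for $y>0$, and $f=-\int_{\mathbb R}p\,(1-\Theta)e^{-zt}dt$ for $y<0$. Plancherel's theorem gives

$$\int|f|^2d\xi=2\pi\int_{\mathbb R}|p|^2\Theta^2e^{-2yt}\,dt\qquad(y>0),\tag{8}$$

and the same formula with $1-\Theta$ for $y<0$. Also $\bar\partial f=-\frac12\int_{-1}^1p\,\rho_yJ^{-1}e^{-zt}dt$, whence

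$$\iint|\bar\partial f|^2e^{2h}=\frac\pi2\int_{-1}^1\frac{|p|^2\rho}J\le2\pi\int_{-1}^1|p|^2\rho.\tag{9}$$

For compactly supported $G\in C^1$, smooth real $\psi$ and $v=Ge^\psi$, integration by parts yields

$$\iint|\bar\partial G|^2e^{2\psi}=\iint|\partial v+v\,\partial\psi|^2+\frac12\iint|v|^2\Delta\psi.$$

Take $G=\chi_Rf\Lambda$, where the cutoff $\chi_R$ equals $1$ for $|z|\le R$, vanishes for $|z|\ge2R$, and has gradient $O(1/R)$. Take for $\psi$ the sum of $h/N$ and a radial mollification of $\psi_0$, so that $\Delta\psi\ge h''/N$. The mollifications decrease to $\psi_0$, and dominated convergence gives

$$\frac1{2N}\iint|\chi_Rf|^2e^{2\phi}h''\le\iint|\bar\partial(\chi_Rf)|^2e^{2\phi}.$$

By Eqs. (6) and (8) and $h(y)\le|y|$, the integral $e^{2h}\int|f|^2d\xi$ is bounded for $|y|\ge1$. For $|y|\le1$ the function $f$ is bounded away from its poles. Thus $\iint|f\bar\partial\chi_R|^2e^{2h}=O(1/R)$, and we may let $R\to\infty$. Eqs. (7)–(9) then give

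$$\int_{|t|>1}|p(t)|^2I(t)\,dt\le2N\int_{-1}^1|p|^2\rho,\qquad I(t)=\int_{\{y:\,yt>0\}}h''(y)F(y)^2e^{-2yt}\,dy.\tag{10}$$

*Step 4: a lower bound for $I$.* By reflection we may assume $t>1$. Put $\delta=(t-1)/N$ and $w=t+\delta$. The zeros of $P_N$ lie in $(-1,1)$, so $P_N(w)\le eP_N(t)$. Orthogonality and $w+1\le2t$ imply

$$\int_0^\infty F(y)e^{-yw}dy=\int\frac{P_N(s)\rho(s)}{w-s}\,ds=\frac1{P_N(w)}\int\frac{P_N(s)^2\rho(s)}{w-s}\,ds\ge\frac1{2et\,P_N(t)}.$$

By the Cauchy–Schwarz inequality and Eq. (5), the square of the left side is at most

$$I(t)\int_0^\infty6(H+2y)^2e^{-2\delta y}dy\le6(H+1/\delta)^3I(t).$$

Insert the resulting bound for $I$ into Eq. (10) and use $48e^2<360$. ■

**Corollary 4 (Bochner's criterion for $\ell$ points).** *Let a translation invariant kernel on $\mathbb R$ have a real integrable spectrum $\tilde k$ that equals $\rho$ on $(-1,1)$. If $\tilde k(t)\ge-1/W_{\ell+1}(t)$ for $|t|>1$, then all its Gram matrices on $\ell$ points are positive semidefinite.*

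**Example 5 (log-concavity cannot be dropped).** Let $\rho$ be uniform on five intervals of length $\varepsilon$ centered at $0,\pm\frac13,\pm\frac23$, and take the three-term sum $p=\sin^2(3\pi t)$. As $\varepsilon\to0$ the polynomial $P_4$ converges. The left side of Eq. (4) then has order $\varepsilon^3$, while the right side has order $\varepsilon^4$.

## 4. The Mercer number of a B-spline

It remains to find the degree at which a polynomial can move its mass from the main lobe of $S^m$ to the negative lobes $1<|t|<2$. We use the standard method of potentials with an external field (Saff and Totik, 1997), which is fully explicit in this case.

For $0<a<1$ define $\zeta=\zeta(t)$ by $t=\frac a2(\zeta+\zeta^{-1})$ and $|\zeta|\ge1$. Write $\zeta_r=\zeta(r)$ for $r=1,2,\dots$ Then

$$1-\frac{t^2}{r^2}=\Big(\frac{a\zeta_r}{2r}\Big)^2\Big(1-\frac{\zeta^2}{\zeta_r^2}\Big)\Big(1-\frac1{\zeta^2\zeta_r^2}\Big).\tag{11}$$

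By Euler's product for $S$, the function

$$A(t)=\prod_{r\ge1}\frac{a\zeta_r}{2r}\Big(1-\frac1{\zeta^2\zeta_r^2}\Big)$$

satisfies $|A|^2=S$ on $[-a,a]$. It is holomorphic and zero-free off this interval, including at infinity. The number

$$\theta=\sum_{r\ge1}\frac2{\zeta_r^2-1}=\sum_{r\ge1}\Big(\frac r{\sqrt{r^2-a^2}}-1\Big)\tag{12}$$

increases from $0$ to $\infty$ with $a$, and we use it as the parameter. Set

$$U_\theta=\theta\log|\zeta|-\log|A|,\qquad\Psi_\theta=2U_\theta+\log|S|,\qquad\gamma(\theta)=\max_{1\le t\le2}\Psi_\theta(t).\tag{13}$$

Let $\theta_0$ correspond to $a^2=3/8$. The proofs need only two numerical facts, both checked in Appendix A: $\theta_0<0.4$ and $\Psi_{\theta_0}(3/2)>0$. Note also that $\zeta_1>e$ when $\theta\le\theta_0$.

**Proposition 6 (the potential).**

1. *Up to an additive constant, $U_\theta(t)=\int\log|t-s|\,d\mu(s)$. Here $\mu$ is an even positive measure of mass $\theta$ on $[-a,a]$, with a density bounded locally uniformly in $\theta$.*
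2. *$\Psi_\theta=0$ on $[-a,a]$ and $\Psi_\theta\le0$ on $[-1,1]$.*
3. *The function $\gamma$ has exactly one zero $\tau$. We have $\tau<\theta_0$, and $\gamma(\theta)\ge2(\theta-\tau)$ on $[\tau,\theta_0]$.*
4. *For $\theta\le\theta_0$ and $|t|\ge3/2$ we have $\Psi_\theta(t)\le\gamma(\theta)-\frac1{25}\log(2|t|/3)$.*

**Proof.** For part 1, write $s=a\cos\vartheta$ with $0\le\vartheta\le\pi$, and take

$$d\mu=\frac4\pi\sum_{r,j\ge1}\zeta_r^{-2j}\sin^2(j\vartheta)\,d\vartheta.$$

Its mass is $\theta$. Its density in $s$ is bounded because $\sin^2(j\vartheta)\le j\sin\vartheta$. Termwise integration of $\log|t-s|=\log|a\zeta/2|-2\sum_jj^{-1}\operatorname{Re}(\zeta^{-j})\cos j\vartheta$ gives the formula for $U_\theta$.

The first claim of part 2 restates $|A|^2=S$. For $a<|t|<1$ write $\zeta^2=e^v$ with $v>0$. Eq. (11) gives

$$\Psi_\theta=2\sum_{r,j\ge1}\zeta_r^{-2j}\Big(v-\frac{\sinh jv}j\Big)\le0.$$

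For part 3, let $a$ and $\zeta$ belong to $\theta$, and let $\theta'>0$. The function $U_{\theta'}-U_\theta-(\theta'-\theta)\log|\zeta|$ is continuous, bounded, and subharmonic off $[-a,a]$. On $[-a,a]$ it equals $\Psi_{\theta'}/2\le0$. By the maximum principle,

$$\Psi_{\theta'}\le\Psi_\theta+2(\theta'-\theta)\log|\zeta|.$$

Since $\zeta_1\le\zeta\le\zeta_2$ on $[1,2]$, it follows that $\gamma$ is continuous and strictly increasing, with slope at least $2$ on $(0,\theta_0]$. As $\theta\to0$ we have $U_\theta\to0$ uniformly on $[1,2]$, so $\gamma$ is negative for small $\theta$. Finally $\gamma(\theta_0)>0$.

For part 4, put $E(t)=2U_\theta(t)-\log(\pi t)$. Then $\Psi_\theta\le E$, with equality at $t=3/2$. For $t\ge3/2$, the evenness of $\mu$ gives

$$tE'(t)=\int\frac{2\,d\mu(s)}{1-s^2/t^2}-1\le\frac{0.8}{1-1/6}-1=-\frac1{25}.$$

Integrate from $3/2$. ■

**Proposition 7 (below the threshold).** *Let $m$ be large and $\ell\le\tau m-3\log m$. Then $Q(p)\ge\frac12\|p\|^2$ for every sum $p$ of $\ell$ exponentials with real frequencies, and for every polynomial $p$ of degree below $\ell$.*

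**Proof.** Euler's product shows that $S$ is log-concave on $(-1,1)$. Take $\rho=HS^m$ with $H=1/\int_{-1}^1S^m=O(\sqrt m)$. Let $N=\ell+1$ and $\theta=\tau$.

The function $P_N\zeta^{-N}A^m(1-\zeta^{-2})^{1/2}$ is bounded and holomorphic for $|\zeta|>1$. Its mean square on the unit circle is

$$\frac2{\pi a}\int_{-a}^aP_N^2S^m\le\frac2{\pi aH}.$$

Applying the Cauchy–Schwarz inequality to its power series in $1/\zeta$, we bound its squared modulus by $C/H$ for $|\zeta|\ge\zeta_1$. For real $|t|\ge1$ this means

$$HP_N^2|S|^m\le C|\zeta|^{2(N-\tau m)}e^{m\Psi_\tau}\le Cm^{-6}e^{m\Psi_\tau}.$$

On this set $\Psi_\tau\le0$. Moreover $e^{\Psi_\tau}$ is $O(|t|-1)$ near $\pm1$ and $O(|t|^{-1/25})$ at infinity. So $t^2(1+(|t|-1)^{-1})^3e^{m\Psi_\tau}$ is bounded uniformly for $m\ge50$, and therefore $H|S|^mW_N\le Cm^{-2}$. Proposition 3 now gives

$$\int_{|t|>1}|p|^2|S|^m\le Cm^{-2}\int_{-1}^1|p|^2S^m.$$

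This proves the claim for exponential sums. Eq. (3) extends it to polynomials. ■

**Proposition 8 (above the threshold).** *Fix an integer $\nu\ge0$. For large $m$ there is a polynomial $T$ of degree $\lceil\tau m+3\log m\rceil+\nu$, divisible by $t^\nu$, with $Q(T)\le-\frac12\|T\|^2$.*

**Proof.** Put $N=\lceil\tau m+3\log m\rceil$ and $\theta=N/m$, so that $\theta\le\theta_0$ for large $m$. Divide $[-a,a]$ into $N$ intervals of $\mu$-measure $1/m$ and pick a point $s_j$ in each. For continuous $g$, the difference $|\sum_jg(s_j)-m\int g\,d\mu|$ is at most the total variation of $g$.

For $|t|\ge1$ take $g(s)=\log|t-s|$, whose variation is bounded. For $|t|\le1$ take $g(s)=\log\max(|t-s|,1/m)$, whose variation is at most $2\log2m$. The truncation changes $m\int g\,d\mu$ by $O(1)$, because $\mu$ has bounded density. Hence a constant multiple $T_0$ of $\prod_j(t-s_j)$ satisfies

$$T_0^2S^m\le Cm^4\quad(|t|\le1),\qquad C^{-1}e^{m\Psi_\theta}\le T_0^2|S|^m\le Ce^{m\Psi_\theta}\quad(|t|\ge1).$$

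Let $T=t^\nu T_0$, and split $\|T\|^2$ into three parts.

- The region $|t|\le1$ contributes $O(m^4)$.
- The region $1\le|t|\le2$ contributes at least $e^{m\gamma(\theta)}/(Cm)$, because $e^{\Psi_\theta}$ is uniformly Lipschitz there and its maximum is at least $1$.
- The region $|t|\ge2$ contributes $O\big((3/4)^{m/25}e^{m\gamma(\theta)}\big)$, by part 4 of Proposition 6.

Part 3 of that proposition gives $e^{m\gamma(\theta)}\ge m^6$. So the middle region, where $S^m\le0$, carries a fraction $1-o(1)$ of $\|T\|^2$. ■

Combining Propositions 7 and 8 with Eqs. (1)–(3) and $L_n=L_1$, we obtain the main result.

**Theorem 9 (worst-case threshold).** *For all sufficiently large even $q$ and every $n$,*

$$|L_n(q)-\tau(q+1)|\le3\log(q+1)+2.$$

*For each fixed $\nu$, failure at order $\nu$ also first occurs at $\tau q+O(\log q)$ points.*

## 5. Arbitrary training sets on the line

The examples given by Eq. (3) are tight clusters, but tightness is not needed. The width of $B_q$ is of order $\sqrt q$, and we show that any arrangement of diameter $o(q)$ will do.

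We use two elementary bounds. For fixed $n$, $m\ge20$ and $\deg T\le M\le0.4m$,

$$|T|_1\le C^m\|T\|,\qquad\big\|\,|\mathbf t|_1^{M+1}\big\|\le C^m.\tag{14}$$

For the first, expand $T$ in Legendre polynomials on $[-\frac12,\frac12]^n$, where the weight is at least $(2/\pi)^{nm}$. For the second, use $|\mathbf t|_1\le\prod_r(1+|t_r|)$ and $|S(t)|\le2/(1+|t|)$.

**Theorem 10 (all sets on the line).** *Fix $\epsilon>0$ and $\nu$, and let $R=R(q)=o(q)$. For large even $q$, the Gram matrix of any $\ell$ distinct points in an interval of length $R$ is positive definite if $\ell\le(\tau-\epsilon)q$, and fails at order $\nu$ if $\ell\ge(\tau+\epsilon)q$.*

**Proof.** The first claim follows from Proposition 7. For the second, translate the interval so that it contains $0$. Fix $\tau<\theta<\min(\tau+\epsilon,0.4)$ and put $M=\lfloor\theta m\rfloor$. Let $\mathcal I$ denote Lagrange interpolation at $M+1$ of the points. Take $T=\sum_{j\le N}T_jt^j$ from Proposition 8, and set

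$$p(t)=\sum_{j\le N}T_j(2\pi i)^{-j}(\mathcal IE_t)^{(j)}(0),\qquad E_t(x)=e^{2\pi ixt}.$$

This $p$ has the form in Eq. (1), and the same formula without $\mathcal I$ gives $T(t)$. By Rolle's theorem, the real and imaginary parts of $(E_t-\mathcal IE_t)^{(j)}$ each have $M+1-j$ zeros in the interval. Hence

$$|(E_t-\mathcal IE_t)^{(j)}(0)|\le2\,|2\pi t|^{M+1}\frac{R^{M+1-j}}{(M+1-j)!}.$$

In particular $p-T=O(|t|^{M+1})$, so $p$ vanishes to order $\nu$ at $0$. Eq. (14) and $m^r/r!\le e^m$ give

$$\|p-T\|\le C^m(R/m)^{M+1-N}\|T\|.$$

The right side is $o(\|T\|)$, since $(M-N)/m\to\theta-\tau>0$. Eq. (2) now yields $Q(p)<0$. ■

## 6. Random training sets

For $n\ge2$ the examples of Theorem 9 are collinear. Random points behave differently: they must be numerous enough to support interpolation by all polynomials of degree $\tau q$ in $n$ variables.

Fix $n$ and a bounded probability density on $\Omega=[-1,1]^n$. Let $\mathbf u_1,\mathbf u_2,\dots$ be independent samples from it, and write $\|f\|_\infty=\sup_\Omega|f|$. The following estimate is proved in Appendix B.

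**Proposition 11 (interpolation at random points).** *Fix $\delta>0$, and let $N\to\infty$ with $\ell/d_N\to b\in(0,\infty)$. With probability tending to one:*

1. *if $b>1$, then $\|f\|_\infty\le N^{\delta N}\max_{j\le\ell}|f(\mathbf u_j)|$ for all $f\in\Pi_N$;*
2. *if $b<1$, there are $f_1,\dots,f_\ell\in\Pi_N$ with $\|f_j\|_\infty\le N^{\delta N}$, such that $f_j$ equals $1$ at $\mathbf u_j$ and $0$ at the other $\ell-1$ points.*

**Theorem 12 (threshold for random data).** *Fix $\epsilon,\eta\in(0,1)$ and $\nu$. Let $\mathbf x_j=R\mathbf u_j$ with $0<R=R(q)\le q^{1-\eta}$. With probability tending to one as the even order $q$ grows, $K$ is positive definite if*

$$\ell\le(1-\epsilon)\frac{(\tau q)^n}{n!},$$

*and $K$ fails at order $\nu$ if $\ell\ge(1+\epsilon)(\tau q)^n/n!$.*

The range of $R$ includes $R\asymp\sqrt q$, the scale on which $B_q$ converges to the Gaussian.

**Proof.** Passing to principal submatrices, we need only treat $\ell=\lfloor(\beta m)^n/n!\rfloor$ with fixed $\beta\ne\tau$. Choose $\theta_1<\theta_2<0.4$ strictly between $\beta$ and $\tau$, and put

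$$N=\lfloor\theta_1m\rfloor,\quad M=\lfloor\theta_2m\rfloor,\quad\sigma=R/m\le m^{-\eta},\quad\delta=\eta(\theta_2-\theta_1)/2.$$

Given $c$, let $T$ be the Taylor polynomial of degree $M$ of the sum $p$ in Eq. (1). Its coefficients are

$$T_\alpha=\frac{(2\pi iR)^{|\alpha|}}{\alpha!}\mu_\alpha,\qquad\mu_\alpha=\sum_jc_j\mathbf u_j^\alpha.\tag{15}$$

Since $\alpha!\le m^{|\alpha|}$, we have $|\mu_\alpha|\le\sigma^{-|\alpha|}|T_\alpha|$. Taylor's remainder is at most $|c|_1(2\pi R|\mathbf t|_1)^{M+1}/(M+1)!$, so Eq. (14) gives $\|p-T\|\le C^m\sigma^{M+1}|c|_1$. Consequently,

$$|c|_1\le C^mm^{\delta m}\sigma^{-N}\|T\|\quad\Longrightarrow\quad\|p-T\|\le C^mm^{-\delta m}\|T\|=o(\|T\|).\tag{16}$$

Suppose $\beta<\tau$. Then $\ell/d_N\to(\beta/\theta_1)^n<1$. The polynomials $f_j=\sum_{|\alpha|\le N}f_{j,\alpha}\mathbf u^\alpha$ of Proposition 11 satisfy $|f_j|_1\le C^mm^{\delta m}$ and $c_j=\sum_\alpha f_{j,\alpha}\mu_\alpha$. So the hypothesis of Eq. (16) holds for every $c$, and $T\ne0$ when $c\ne0$. Taking the $n$-fold tensor product of the inequality in Proposition 7 gives $Q(T)\ge2^{-n}\|T\|^2$. By Eq. (2), $Q(p)>0$ for all $c\ne0$.

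Suppose $\beta>\tau$. Then $\ell/d_M\to(\beta/\theta_2)^n>1$. Let $T$ be the polynomial of Proposition 8 in the variable $t_1$. Its degree is at most $N$. Applying Proposition 7 to the constant $1$ in the other variables gives $Q(T)\le-2^{-n}\|T\|^2$.

Define $\mu_\alpha$ for $|\alpha|\le M$ by the first formula in Eq. (15). The functional $\mathbf u^\alpha\mapsto\mu_\alpha$ on $(\Pi_M,\|\cdot\|_\infty)$ has norm at most $C^m\sigma^{-N}\|T\|$. By Proposition 11 and the Hahn–Banach theorem, it has the form $f\mapsto\sum_jc_jf(\mathbf u_j)$ with $c$ obeying the hypothesis of Eq. (16). The corresponding $p$ has Taylor polynomial $T$, so it vanishes to order $\nu$ at the origin. Eq. (2) gives $Q(p)<0$. ■

## 7. Discussion

A B-spline kernel of large even order gives a convex SV problem on every training set of up to about $0.385\,q$ points. On random data in $\mathbb R^n$ it does so up to about $(0.385\,q)^n/n!$ points. Beyond these sizes convexity is lost, in the worst case and with high probability respectively. Neither the offset term nor conditional positive definiteness of a fixed order moves the thresholds to first order.

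These are statements about exact definiteness, and the negative eigenvalues are small. Eq. (1) and $|S(t)|\le1/(\pi|t|)$ show that all eigenvalues are at least $-n\ell\pi^{-m}$, so a ridge of that size restores convexity.

We have not determined the coefficient of $\log q$ in Theorem 9, or an explicit order from which that theorem holds. The threshold for random data spread over a region of size comparable to $q$ is also open. Corollary 4 is not specific to splines: it applies to any translation invariant kernel on the line whose spectrum is integrable and has a log-concave main lobe.

## Appendix A. Evaluating the constant

Put $b_j=\binom{2j}j4^{-j}a^{2j}\sum_{r\ge1}r^{-2j}$. Expanding Eqs. (12) and (13) gives $\theta=\sum_{j\ge1}b_j$ and, for $t\ge1$,

$$2U_\theta(t)=2\theta\log\zeta+\sum_{j\ge1}\frac{b_j}j-2\sum_{r\ge1}\log\big(1-\zeta^{-2}\zeta_r^{-2}\big).$$

All three terms are positive, and the inequality $b_{j+1}\le a^2b_j$ controls the tail of the series for $\theta$. The table lists the three terms at $t=3/2$, where $\log|S|=-\log(3\pi/2)\approx-1.5502$.

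| $a^2$ | $\theta$ | first | second | third | $\Psi_\theta(3/2)$ | $\gamma(\theta)$ |
|---|---|---|---|---|---|---|
| 0.360 | 0.3704 | 1.1606 | 0.3289 | 0.0149 | −0.0458 | −0.0447 |
| 0.370 | 0.3837 | 1.1909 | 0.3392 | 0.0158 | −0.0042 | −0.0033 |
| 0.375 | 0.3905 | 1.2062 | 0.3444 | 0.0163 | 0.0168 | 0.0175 |

In the last row $\zeta^2=11+2\sqrt{30}$. This row gives the two facts used in Section 4. Interpolating between the last two rows gives $\tau\approx0.3848$, with $a\approx0.609$ and the maximum in Eq. (13) near $t=1.487$.

## Appendix B. Interpolation at random points

We use three published results.

- If $f\in\Pi_N$ and $E$ is a subset of positive measure of a cube $\Omega'$, then $\sup_{\Omega'}|f|\le(4n|\Omega'|/|E|)^N\sup_E|f|$ (Brudnyi and Ganzburg, 1973). For $f\ne0$ this gives
$$\big|\{\mathbf u\in\Omega':|f(\mathbf u)|\le\lambda^N\sup\nolimits_{\Omega'}|f|\}\big|\le4n\lambda|\Omega'|.\tag{B1}$$
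- Within a fixed cube, the $s$-neighborhood of the real zero set of a nonzero polynomial of degree at most $D$ has volume $O(Ds)$ (Wongkew, 1993).
- Suppose a function of at most $\ell$ independent variables changes by at most $1$ when one variable is changed. Then it exceeds its mean by $s$ with probability at most $e^{-2s^2/\ell}$ (McDiarmid, 1989).

**Proof of Proposition 11, part 1.** We track a determinant, as is customary in sequential regression (Lai and Wei, 1982). Let $v_j\in\mathbb R^{d_N}$ list the monomials at $\mathbf u_j$. Put $\varepsilon=N^{-\delta N}$ and $V_j=\varepsilon\,\mathrm{Id}+\sum_{r\le j}v_rv_r^{\mathsf T}$. Let $w_j$ be a unit eigenvector for the least eigenvalue of $V_{j-1}$.

A polynomial with a unit coefficient vector has $\|f\|_\infty\ge C^{-N}$. By Eq. (B1) and independence,

$$\langle w_j\cdot v_j\rangle^2\ge\kappa:=(C\log N)^{-2N}$$

with probability $1-O(1/\log N)$. By Markov's inequality, with probability tending to one this holds for $\ell-o(\ell)$ indices $j$.

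Suppose, on this event, that the least eigenvalue of $V_\ell$ is at most $2\varepsilon$. The same is then true of every $V_j$. Step $j$ multiplies the determinant by $1+v_j^{\mathsf T}V_{j-1}^{-1}v_j$. This factor is always at least $1$, and it is at least $\kappa/(2\varepsilon)$ for the indices above. Since $\operatorname{tr}V_\ell\le d_N(\varepsilon+\ell)$, we get

$$(\kappa/2\varepsilon)^{\ell-o(\ell)}\le(1+\ell/\varepsilon)^{d_N}.$$

Taking logarithms gives $\ell\le(1+o(1))d_N$, contrary to $b>1$. Hence $\sum_jf(\mathbf u_j)^2\ge\varepsilon\|f\|_\infty^2/d_N$ for all $f\in\Pi_N$, which implies the claim. ■

**Proof of Proposition 11, part 2.** It suffices to construct $f_\ell$ with failure probability $O(N^{-n-1})$, since symmetry and a union bound then give all the $f_j$. Choose $\omega\in(0,1)$ with $(1-\omega)^n>b$ and $(3n+1)\omega\le\delta/2$. Put $N_2=\lfloor\omega N\rfloor$ and $N_1=N-N_2$, so that $\ell<d_{N_1}$ for large $N$.

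Divide $\Omega$ into $N^{2n}$ congruent cubes $\Gamma$. Let $\mathcal F_\Gamma$ be the set of $f\in\Pi_{N_1}$ with $|f|\ge1$ on $\Gamma$ and $\|f\|_\infty\le N^{\delta N/2}$. Define

$$D_\Gamma(\mathbf u_1,\dots,\mathbf u_{\ell-1})=\min_{f\in\mathcal F_\Gamma}\#\{j<\ell:f(\mathbf u_j)\ne0\}.$$

This makes sense for arbitrary points of $\mathbb R^n$, and changing one point changes it by at most $1$.

We first show that $\mathbb ED_\Gamma=o(\ell)$ uniformly in $\Gamma$. Given the sample, choose $f_0\in\Pi_{N_1}$ that vanishes on it and has maximum modulus $1$ on $[-2,2]^n$. Let $\mathbf e$ be independent and uniform on $[-1/\log N,1/\log N]^n$. Consider two subsets of $[-2,2]^n$.

- The set where $|f_0|\le N^{-\delta N/2}$ has volume $O(N^{-\delta/2})$, by Eq. (B1).
- The points within $\sqrt n\,N^{-2}$ of $\{f_0^2=N^{-\delta N}\}$ have volume $O(1/N)$, by Wongkew's bound.

With probability $1-o(1)$ the center of $\Gamma-\mathbf e$ avoids both sets. In that case $|f_0|>N^{-\delta N/2}$ throughout $\Gamma-\mathbf e$. The polynomial $N^{\delta N/2}f_0(\cdot-\mathbf e)$ then belongs to $\mathcal F_\Gamma$ and vanishes at every $\mathbf u_j+\mathbf e$. So $D_\Gamma$ has mean $o(\ell)$ on the shifted sample.

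Translation is continuous in $L^1$. Given $\mathbf e$, we can therefore couple each shifted point with an unshifted one so that the two differ with probability $o(1)$, uniformly in $\mathbf e$. This changes the mean of $D_\Gamma$ by $o(\ell)$, and so $\mathbb ED_\Gamma=o(\ell)$.

Now $d_{N_2}\ge\ell/C$. By McDiarmid's inequality, $D_\Gamma<d_{N_2}$ for all $\Gamma$, outside an event of probability at most $N^{2n}e^{-\ell/C}$. For each $\Gamma$ choose a minimizer $f_\Gamma$. Then choose $g_\Gamma\in\Pi_{N_2}$ with $\|g_\Gamma\|_\infty=1$ that vanishes at the $D_\Gamma$ remaining points.

These polynomials do not depend on $\mathbf u_\ell$. By Eq. (B1) and a union bound over the cubes,

$$|g_\Gamma(\mathbf u_\ell)|\ge N^{-(3n+1)N_2}\ge N^{-\delta N/2}\quad\text{for all }\Gamma,$$

except with probability $O(N^{-n-1})$. For a cube $\Gamma$ containing $\mathbf u_\ell$, the polynomial $f_\ell=f_\Gamma g_\Gamma/(f_\Gamma g_\Gamma)(\mathbf u_\ell)$ has the required properties. ■
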